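# The Sharp Measurement Threshold of Block Orthogonal Matching Pursuit for Arbitrary Block Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to first order, how many Gaussian measurements block orthogonal matching pursuit (BOMP) needs to find $k$ active blocks of length $d$ in $k$ iterations. An explicit threshold $M^*$ is given in terms of the block length, the individual block norms and the noise level. With $(1+\delta)M^*$ measurements, BOMP succeeds with high probability under bounded or Gaussian noise, and a matching converse shows that the threshold cannot be lowered. Both statements are uniform in the block length, the signal and the noise level. The bound of Lu, Xu, Wang and Tian requires more than $9kd$ measurements and a noise norm below half of the smallest block norm. In contrast, long blocks of equal norm are recoverable from $(1+\delta)kd$ measurements at a vanishing signal-to-noise ratio (SNR), whose critical value is identified. The main tool is a pairwise decoupling argument, which shows that BOMP selects blocks almost in decreasing order of their norms.

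## I. Introduction

A wideband spectrum is typically occupied in only a few contiguous bands, so a cognitive radio can sense it from a small number of random measurements. BOMP [2] is a standard method for locating these bands. Its sampling cost and running time both grow with the number $M$ of measurements. Choosing $M$ without waste requires a bound that is both sufficient and necessary.

### A. Related Works

For scalar orthogonal matching pursuit with $K$ nonzero entries among $N$, Tropp and Gilbert [3] show that about $4K\ln N$ Gaussian measurements suffice. Fletcher and Rangan [4] reduce this to $2K\ln(N-K)$ when the SNR tends to infinity. They leave open the effects of a finite SNR and of the dynamic range of the signal. Joseph [5] treats a finite SNR up to constant factors, and Wen, Zhang and Yu [6] give signal-dependent sufficient conditions without noise.

For BOMP, deterministic guarantees are available through coherence [2], [7] and the block restricted isometry property [8]. For noiseless convex recovery of $k$ blocks among $R$, it suffices to take $k(\sqrt{2\ln(R-k)}+\sqrt d)^2+kd$ Gaussian measurements [9].

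The closest work is that of Lu, Xu, Wang and Tian [1], whose Theorem 2 gives a sufficient number of Gaussian measurements for BOMP under bounded noise. That number always exceeds $9kd$, and for fixed $d$ it grows like a power of $R$. It depends on the signal only through the weakest block, and it comes without a converse.

### B. Our Contributions

1. An explicit threshold $M^*$ is proved sufficient for every block length, signal and noise level (Theorem 1).
2. A matching converse is proved (Theorem 2). This identifies the asymptotically best bound of the form considered in [1] (Corollary 1).
3. For long blocks, the first-order tradeoff between the number of measurements and the SNR is obtained in closed form (Corollary 2).

The oracle run used below comes from [3], and the Brownian description of the inactive blocks comes from [4]. The comparison of the weakest noncentral chi-square variable with the largest central one governs group selection from direct observations [10]. Ratios of residual energy to component energy appear in [11] for a detector that knows the order of the components. The new step here is to control the order that BOMP itself chooses.

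Section II gives the model and the definitions. Section III states the main results, Section IV draws consequences for sampling control, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $[s]=\{1,\dots,s\}$ and $z_+=\max\{z,0\}$. A standard Gaussian array has i.i.d. $\mathcal N(0,1)$ entries. The symbol $\chi_p^2$ denotes a chi-square variable with $p$ degrees of freedom, with $\chi^2_0=0$. Positive constants $c,C$ may change from line to line.

### B. System Model

As in [1], let
$$\mathbf y=\mathbf D\mathbf x+\mathbf n,\tag{1}$$
where $\mathbf D\in\mathbb R^{M\times Rd}$ has i.i.d. $\mathcal N(0,1/M)$ entries and column blocks $\mathbf D[i]\in\mathbb R^{M\times d}$. The deterministic signal $\mathbf x$ has $k$ nonzero blocks, with $1\le k\le R/2$. Relabel them so that the support is $[k]$ and the norms $a_i=\|\mathbf x[i]\|$ satisfy $a_1\le\dots\le a_k$. Assume $M\ge kd$, since otherwise the final least squares step has no unique solution.

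The noise is independent of $\mathbf D$. In the *bounded model*, $\|\mathbf n\|\le\epsilon$. In the *Gaussian model*, $\mathbf n\sim\mathcal N(\mathbf 0,\epsilon^2\mathbf I/M)$. Both allow $\epsilon=0$. Put
$$a_0=\epsilon,\qquad b_i=a_i^2,\qquad V_s=\epsilon^2+b_1+\dots+b_s .$$

BOMP starts from the residual $\mathbf r=\mathbf y$. Each iteration selects a new block maximizing $\|\mathbf D[j]^T\mathbf r\|$, with a fixed rule for ties. It then replaces $\mathbf r$ by the projection of $\mathbf y$ onto the orthogonal complement of all selected blocks. Let $\mathbf E$ be the event that the first $k$ iterations select exactly the support. On $\mathbf E$, the output is the least squares estimate on the true support, which equals $\mathbf x$ when $\mathbf n=\mathbf 0$.

### C. Useful Definitions and Lemmas

**Definition 1.** Let $L=\ln(R-k)$, and assume $L\ge1$. Define $q>d$ and $\Delta$ by
$$I(z)=\tfrac12\Big(z-d-d\ln\frac zd\Big),\qquad I(q)=L,\qquad \Delta=q-d.\tag{2}$$
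For $\ell\ge0$, let
$$\Lambda(\ell)=\inf_{0<v<1}\Big\{\frac qv+\frac{2\ell+d\ln v}{1-v}\Big\}.\tag{3}$$

Informally, $q$ is the largest of $R-k$ independent $\chi^2_d$ variables. A chi-square variable with noncentrality $\Lambda(\ell)$ falls below $q$ with probability about $e^{-\ell}$.

**Definition 2.** The *measurement threshold* is $M^*=\max\{kd,M_1,M_2\}$, where
$$M_1=\max_{s\in[k]}\Big\{(k-s)d+\Delta\frac{V_s}{b_s}\Big\},\qquad M_2=(k-1)d+\max_{s\in[k]}\Lambda(\ln s)\Big(1+\frac{\epsilon^2}{b_s}\Big).\tag{4}$$

Note that $\ln k\le L$. Since $2L=\int_0^\Delta u(d+u)^{-1}du$,
$$\Delta\ge2L,\quad \Delta^2\ge4dL,\quad 2qL\le\Delta^2\le4qL,\quad \Delta\le4L+2\sqrt{dL}\le6dL.\tag{5}$$

**Lemma 1.** *The function $\Lambda$ is concave and nondecreasing, and $\Lambda(0)=\Delta$. For $0<\ell\le L$, the infimum $\Lambda=\Lambda(\ell)$ is attained at some $v$, and*
$$v^2\Lambda=\Delta+(1-v)d,\qquad \ell=\tfrac12(1-v)^2\Lambda+I(vd),\tag{6}$$
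$$\Lambda\le\big(1+5\sqrt{\ell/L}\big)\Delta,\qquad v\ge\tfrac13,\qquad 1-v\ge2\ell/\Lambda.\tag{7}$$

**Lemma 2.** *Let $0<\eta<1$.*

*(a) For an absolute constant $c>0$ and all $v\in(0,1]$,*
$$\mathrm P(\chi_d^2>q-\eta\Delta)\ge c\eta e^{-(1-\eta/2)L},\qquad \mathrm P(\chi^2_d\le vd+\sqrt d)\ge ce^{-I(vd)}.$$

*(b) Let $0<\ell\le L$ and $\lambda\ge\Lambda(\ell)$. For a standard Gaussian $\zeta$ independent of $\chi^2_{d-1}$,*
$$\mathrm P\Big(\big(\zeta+\sqrt{(1+3\eta)\lambda}\big)_+^2+\chi^2_{d-1}\le q+\eta\Delta\Big)\le2e^{-\ell\lambda/\Lambda(\ell)}.$$

*Proof of Lemmas 1 and 2.* See Appendix A.

**Definition 3.** Along a sequence of instances with $L\to\infty$, an event is *likely* if its complement has probability at most $e^{-cL}$ for some $c>0$ and all large $L$. For random $X$, the notation $X=o(Y)$ means that $|X|\le\eta Y$ is likely for every fixed $\eta>0$. Similarly, $X=O(Y)$ means that $|X|\le CY$ is likely for some $C$.

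To bound a failure probability by $CR^{-c}$ uniformly, it suffices to show that every sequence of instances with $L\to\infty$ has a subsequence along which the desired event is likely. Indeed, if no uniform $c,C$ exist, choose the $j$th instance with failure probability above $je^{-L/j}$. This sequence has $L\to\infty$ and no such subsequence.

## III. Sharp Bound on the Necessary Number of Measurements

### A. Main Theoretical Results

#### 1) Exact Support Selection Condition

Fix $\delta\in(0,1)$ and assume $M\ge(1+\delta)kd$. Put $\mathbf A=\sqrt M\mathbf D$ and $\mathbf w=\sqrt M\mathbf n$. After a rotation within each active block,
$$\mathbf A[i]=[\mathbf g_i,\mathbf H_i],\qquad \sqrt M\mathbf y=\sum_{i\in[k]}a_i\mathbf g_i+\mathbf w,$$
where $\mathbf H_i$ has $d-1$ columns. In the Gaussian model, write $\mathbf w=\epsilon\mathbf g_0$. In the bounded model, condition on $\mathbf n$. Since $M^*$ is nondecreasing in $\epsilon$, one may then assume that $\mathbf n$ is deterministic with $\|\mathbf n\|=\epsilon$.

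For a set $U\subseteq[k]$ of unselected active blocks, let $\mathbf r_U$ be the projection of $\sqrt M\mathbf y$ onto the orthogonal complement of the blocks in $[k]\setminus U$. Put
$$\mathbf u_U=\frac{\mathbf r_U}{\|\mathbf r_U\|},\qquad m(U)=M-(k-|U|)d,\qquad V(U)=\epsilon^2+\sum_{i\in U}b_i .$$
The *score* of block $j$ at $U$ is $\|\mathbf A[j]^T\mathbf u_U\|^2$.

For $Q\subseteq[k]$, the *$Q$-run* starts from $U_0=[k]$. At stage $t$, it removes the block of $U_t\setminus Q$ with the largest score, and this score is denoted by $T_t$. If $U_t=Q\ne\emptyset$, the run ends with that stage and $T_t=0$. Write $\mathbf r_t=\mathbf r_{U_t}$ and $\mathbf u_t=\mathbf u_{U_t}$. A stage is *slow* if $T_t\le d+L\Delta$.

Unless stated otherwise, these symbols refer to the $\emptyset$-run, called the *oracle run*. It is independent of the inactive blocks. By induction on $t$, the event $\mathbf E$ coincides almost surely with
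$$\max_{j>k}\|\mathbf A[j]^T\mathbf u_t\|^2<T_t\quad\text{for all }0\le t<k.\tag{8}$$

The next two lemmas describe the scores at a fixed set and along a run.

**Lemma 3.** *For each nonempty $U$, there are random variables $\kappa_U,\zeta_{U,i}$ with*
$$\mathbf g_i^T\mathbf u_U=\kappa_Ua_i+\zeta_{U,i},\qquad i\in U,\tag{9}$$
*such that the $\zeta_{U,i}$ and the entries of $\mathbf H_i^T\mathbf u_U$, $i\in U$, are independent standard Gaussians. For $0<\eta<1$, one has $\kappa_U\ge\sqrt{(1-\eta)m(U)/V(U)}$ except with probability $Ce^{-c\eta^2m(U)}$.*

*In the Gaussian model, (9) extends to $i=0$ with a standard Gaussian $\zeta_{U,0}$. Moreover, $\kappa_U\sqrt{V(U)}$ and $\|\mathbf r_U\|/\sqrt{V(U)}$ lie within $z$ of $\sqrt{m(U)}$ except with probability $Ce^{-cz^2}$. If $\epsilon>0$, the statement about $\|\mathbf r_U\|$ also holds for $U=\emptyset$.*

**Lemma 4.** *It is likely that, for every $Q$, the slow stages of the $Q$-run split into at most $L^3$ groups, within each of which the residual norms differ by a factor of at most two. Condition on a run with this property, and let $\mathbf B$ be an independent $M\times p$ standard Gaussian matrix with $p\le d$. For fixed $\eta\in(0,1)$ and large $L$:*

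*(a) $\mathrm P\big(\max_{t\text{ slow}}|\|\mathbf B^T\mathbf u_t\|^2-p|>\eta(L+\sqrt{pL})\big)\le e^{-\eta^2L/200}$. The same bound holds for a single $\chi^2_p$ variable.*

*(b) If $p=d$, then $\mathrm P\big(\max_{t\text{ slow}}\|\mathbf B^T\mathbf u_t\|^2\ge q+\eta\Delta\big)\le e^{-(1+\eta/3)L}$.*

*(c) At any single stage, $\mathrm P\big(|\|\mathbf B^T\mathbf u_t\|^2-p|>17\Delta\big)\le2e^{-4L}$.*

*Proof of Lemmas 3 and 4.* See Appendix B.

An active column $\mathbf g_i$ influences the whole run through $\mathbf y$, so Lemma 4 does not apply to it. The lemma does apply to
$$\mathbf g_{ij}=\frac{a_j\mathbf g_i-a_i\mathbf g_j}{\sqrt{b_i+b_j}},\tag{10}$$
which is independent of $\mathbf y$. Here $i,j\in[k]$, the case $i=j$ is allowed, and $j=0$ is allowed in the Gaussian model. While $\{i,j\}\setminus\{0\}\subseteq U_t$, put
$$e_t(i,j)=\max\Big\{(\mathbf g_{ij}^T\mathbf u_t)^2,\ \big|\|\mathbf H_i^T\mathbf u_t\|^2-d\big|,\ \big|\|\mathbf H_j^T\mathbf u_t\|^2-d\big|\Big\},$$
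omitting the last term if $j=0$. The pair $(i,j)$ is *$\eta$-regular* if $e_t(i,j)\le\eta^2\Delta$ at all such stages that are slow. Set $h=k/L^2$ and $\gamma=\delta/8$.

**Lemma 5.** *Fix $0<\eta\le\gamma/20$.*

*(a) Each pair is irregular with probability at most $e^{-cL}$, uniformly over pairs. It is likely that all $e_t(i,j)$ are at most $20\Delta$ and that at most $h^2$ pairs in $[k]^2$ are irregular. It is also likely that at most $h$ pairs of each of the forms $(1,j)$ and $(j,0)$ are irregular.*

*(b) The following is likely. Whenever $i$ is selected with $T_t\ge d+\Delta/2$, every $j\in U_t$ with $b_j\ge(1+\gamma)b_i$ forms an irregular pair $(i,j)$.*

Thus few blocks are selected out of order. If $|U|>h$, let $j_U$ be the $(\lfloor h\rfloor+1)$th largest element of $U$, and put $W_U=\{i\in[k]:(1+\gamma)b_i\le b_{j_U}\}$. Let $\mathcal U$ be the family of nonempty $U$ with $|U|\le h$ or $|W_U\setminus U|\le h$. By (4) and (5),
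$$\Theta:=M^*L/\Delta\quad\text{satisfies}\quad\max\{L,k/6\}\le\Theta\le M^*/2.\tag{11}$$

**Lemma 6.** *One has $\ln|\mathcal U|=o(\Theta)$. It is likely that $U_t\in\mathcal U$ for every $t<k$ such that $T_{t'}\ge d+\Delta/2$ for all $t'<t$.*

*Proof of Lemmas 5 and 6.* See Appendix C.

#### 2) Probability of Exact Recovery

**Theorem 1.** *For every $\delta\in(0,1)$, there are $c,C>0$ depending only on $\delta$ such that, in either noise model and for all $R,k,d,\mathbf x,\epsilon$,*
$$M\ge(1+\delta)M^*\quad\Longrightarrow\quad\mathrm P(\mathbf E)\ge1-CR^{-c}.\tag{12}$$

*Proof.* See Appendix D.

#### 3) Necessary Number of Measurements

**Theorem 2.** *For every $\delta\in(0,1)$, there are $c,C>0$ depending only on $\delta$ such that, in the Gaussian model and for all $R,k,d,\mathbf x,\epsilon$,*
$$(1+\delta)kd\le M\le(1-\delta)M^*\quad\Longrightarrow\quad\mathrm P(\mathbf E)\le CR^{-c}.\tag{13}$$
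*In the same range, some deterministic $\mathbf n$ with $\|\mathbf n\|\le\epsilon$ gives $\mathrm P(\mathbf E)\le2CR^{-c}$.*

*Proof.* See Appendix E.

*Remark 1.* The terms in (4) describe two ways to fail. For $M_1$, the $k-s$ stronger blocks have used up $(k-s)d$ dimensions, and a typical block of energy $b_s$ is masked by the remaining energy $V_s$. For $M_2$, the block most attenuated by the noise among the $s$ weakest is left until near the end and loses to an inactive block.

The setting of [1] assumes only a lower bound on the block norms. The theorems give the best bound under that information.

**Corollary 1.** *Fix $\vartheta\in(0,1)$, let $a>0$, and put $\Gamma=\epsilon^2/a^2$. Let $M_0\ge kd$ be the least integer such that $\mathrm P(\mathbf E)\ge1-\vartheta$ for all $M\ge M_0$, all $\mathbf x$ with $a_1\ge a$, and all deterministic $\mathbf n$ with $\|\mathbf n\|\le\epsilon$. As $R\to\infty$, uniformly in $k,d,\Gamma$,*
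$$M_0\sim M_{\rm flat}:=\max\big\{kd,\ (k+\Gamma)\Delta,\ (k-1)d+(1+\Gamma)\Lambda(\ln k)\big\}.\tag{14}$$

*Proof.* One has $V_s/b_s\le s+\Gamma$ and $\epsilon^2/b_s\le\Gamma$, with equality for the flat signal $a_1=\dots=a_k=a$. For that signal, the expression defining $M_1$ is affine in $s$, and its value at $s=1$ is at most $M_2$. Hence $M^*\le M_{\rm flat}$, with equality for the flat signal, and Theorem 1 gives the upper bound.

For the lower bound, take $M=\lfloor(1-\delta)M_{\rm flat}\rfloor$. If $M\ge(1+\delta)kd$, Theorem 2 gives $M_0>M$ for large $R$. Otherwise $M_0\ge kd>M/(1+\delta)$. Now let $\delta\to0$. ∎

## IV. Consequences for Sampling Control

Corollary 1 gives a rule for choosing $M$ that involves no coherence estimate. It takes a simple form for short and for long blocks.

**Corollary 2.** *Let $R\to\infty$ and $0\le\ell\le L$. If $d/L\to0$, then $\Lambda(\ell)\sim2(\sqrt L+\sqrt\ell)^2$. If $d/L\to\infty$, then $\Lambda(\ell)\sim2\sqrt d(\sqrt L+\sqrt\ell)$. In the latter case, if also $k\to\infty$ and $\mathrm{SNR}=ka^2/\epsilon^2$, then*
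$$M_{\rm flat}\sim kd\left(1+\frac{2\big(\sqrt{\ln(R-k)}+\sqrt{\ln k}\big)}{\mathrm{SNR}\,\sqrt d}\right).\tag{15}$$

*Proof.* If $d=o(L)$, then (2) gives $\Delta\sim2L$. Since $I(vd)=O(d)$, (6) gives $v\sqrt\Lambda=\sqrt{2L}+o(\sqrt L)$ and $(1-v)\sqrt\Lambda=\sqrt{2\ell}+o(\sqrt L)$.

If $L=o(d)$, then (5) gives $\Delta\sim2\sqrt{dL}=o(d)$. By (6) and (7), $v\to1$ and $\ell\sim d(1-v)^2/4$. Hence $\Lambda\sim\Delta+2\sqrt{d\ell}$, and substitution in (14) gives (15). ∎

*Remark 2.* Theorem 2 of [1] assumes $d\ge3$, and its denominators are positive only if $a_1>2\epsilon$. After nonnegative terms are dropped, it still demands
$$M\ge kd\big(1+\sqrt{1+\Xi}\big)^2,\qquad \Xi=\big(k(R-k)16^de^{-d/2}\big)^{2/(3d+2)}.\tag{16}$$
Here $\Xi\ge3.45\,e^{6L/(11d)}>\max\{3.4,5L/d\}$, so the right side of (16) exceeds $9kd$. For $\Gamma<1/4$ and large $R$, one has $M_{\rm flat}\le kd+\frac54k\Delta$, which by (5) lies below (16) for every $k$ and $d\ge3$.

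For fixed $d$, the power of $R$ in (16) is replaced by a logarithm. For long blocks, (15) shows that $(1+\delta)kd$ measurements tolerate a ratio $\epsilon^2/a^2$ of order $\delta k\sqrt{d/L}$, compared with $1/4$ in [1].

*Remark 3.* The constants $c,C$ are not computed, so these comparisons concern large $R$. The noise is independent of $\mathbf D$. This is not stated in [1], although the proof there uses independence between the residual directions and the inactive blocks. Theorem 2 makes no claim for $kd\le M<(1+\delta)kd$, a range that does not affect Corollary 1.

## V. Conclusion

The number of Gaussian measurements that BOMP needs for exact support recovery in $k$ iterations is $(1+o(1))M^*$, with $M^*$ given by (4). One formula covers short and long blocks, arbitrary block norms and every noise level. The width of the transition and the effect of matrix-dependent noise are not determined here.

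## Appendix A: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* The function $\Lambda$ is an infimum of increasing affine functions, so it is concave and nondecreasing. Since $\ln v\ge-(1-v)/v$, the expression in (3) is at least $\Delta/v+2\ell/(1-v)$. For $\ell=0$, it tends to $\Delta$ as $v\to1$, so $\Lambda(0)=\Delta$.

For $\ell>0$, the same lower bound shows that a minimizer exists and satisfies $1-v\ge2\ell/\Lambda$. Setting the derivative to zero gives $v^2\Lambda=q-vd$. Substituting $q/v=v\Lambda+d$ in (3) completes (6).

Put $r=\sqrt{\ell/L}$. Since $I(vd)\ge d(1-v)^2/4$, (5) and (6) give
$$(1-v)d\le2\sqrt{d\ell}\le r\Delta,\qquad(1-v)\sqrt\Lambda\le\sqrt{2\ell}\le r\sqrt\Delta .$$
Writing $\sqrt\Lambda=v\sqrt\Lambda+(1-v)\sqrt\Lambda$ yields $\Lambda\le(\sqrt{1+r}+r)^2\Delta\le(1+5r)\Delta$. Finally, $v^2\ge\Delta/\Lambda\ge1/6$. ∎

*Proof of Lemma 2.* (a) By Stirling's formula, the density of $\chi_d^2$ at $z$ is at least $c\sqrt d\,z^{-1}e^{-I(z)}$. By convexity, $I\le(1-\eta/2)L$ on $[q-\eta\Delta,q-\eta\Delta/2]$. Integrating over this interval and using $\Delta\sqrt d\ge q/2$ gives the first bound. On $[vd,vd+\sqrt d]$, one has $z\le2d$ and $I(z)\le I(vd)+1/4$, which gives the second.

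(b) Take $v$ from Lemma 1, and put $\alpha=(1-v)/(2v)$ and $\mu=\sqrt{(1+3\eta)\lambda}$. Then
$$\mathbb Ee^{-\alpha(\zeta+\mu)_+^2}\le\sqrt v\,e^{-(1-v)\mu^2/2}+\tfrac12e^{-\mu^2/2}\le2\sqrt v\,e^{-(1-v)\mu^2/2},$$
and $\mathbb Ee^{-\alpha\chi^2_{d-1}}=v^{(d-1)/2}$. By Markov's inequality and (3), the probability is at most
$$2\exp\Big(-\ell-\frac{1-v}2\big(\mu^2-\eta\Delta/v-\Lambda\big)\Big).$$
Now use $\mu^2-\eta\Delta/v\ge\lambda\ge\Lambda$ and $(1-v)/2\ge\ell/\Lambda$. ∎

## Appendix B: Proof of Lemmas 3 and 4

*Proof of Lemma 3.* Condition on the projector $\mathbf P$ that defines $\mathbf r_U$. It has rank $m=m(U)$. In the bounded model, put $U^+=U$ and $\mathbf w'=\mathbf P\mathbf w$. In the Gaussian model, put $U^+=U\cup\{0\}$ and $\mathbf w'=\mathbf 0$. Let
$$S=\sum_{i\in U^+}b_i,\qquad\mathbf g=S^{-1/2}\sum_{i\in U^+}a_i\mathbf P\mathbf g_i .$$
Then $\mathbf g$ is standard Gaussian in the range of $\mathbf P$, and $\mathbf r_U=\sqrt S\mathbf g+\mathbf w'$. Fix a unit vector $\mathbf f$ in that range with $\mathbf w'=\|\mathbf w'\|\mathbf f$, and define
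$$\kappa_U=\frac{\mathbf g^T(\mathbf u_U-\mathbf f)}{\sqrt S},\qquad\zeta_{U,i}=\Big(\mathbf P\mathbf g_i-\frac{a_i}{\sqrt S}\mathbf g\Big)^T\mathbf u_U+\frac{a_i}{\sqrt S}\mathbf g^T\mathbf f .$$
These satisfy (9).

The vectors in parentheses are independent of $\mathbf g$. Given $\mathbf g$, the first terms of the $\zeta_{U,i}$ are therefore centered Gaussian with covariance $\mathbf I-\mathbf a\mathbf a^T/S$, where $\mathbf a=(a_i)_{i\in U^+}$. This law does not depend on $\mathbf g$, and the second terms supply the covariance $\mathbf a\mathbf a^T/S$. The $\mathbf H_i$, $i\in U$, are independent of all these vectors. This proves the claim about the joint law.

In the Gaussian model, $\|\mathbf r_U\|=\sqrt{V(U)}\|\mathbf g\|$ and $\kappa_U\sqrt{V(U)}=\|\mathbf g\|-\mathbf g^T\mathbf f$. Gaussian concentration gives all the stated bounds.

In the bounded model, $|\|\mathbf w'\|-\|\mathbf r_U\||\le\sqrt S\|\mathbf g\|$, so
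$$\kappa_U\|\mathbf r_U\|=\|\mathbf g\|^2+\frac{\|\mathbf w'\|-\|\mathbf r_U\|}{\sqrt S}\,\mathbf g^T\mathbf f\ge\|\mathbf g\|\big(\|\mathbf g\|-|\mathbf g^T\mathbf f|\big).$$
The range of $\mathbf P$ is a uniformly random subspace. Except with probability $Ce^{-c\eta^2m}$, the quantities $\|\mathbf w'\|^2$ and $\|\mathbf g\|^2$ equal $\epsilon^2m$ and $m$ up to relative error $\eta/20$, and $|\mathbf g^T\mathbf f|\le\eta\sqrt m/20$. Then $\|\mathbf r_U\|^2\le(1+\eta/5)mV(U)$ and $\kappa_U\|\mathbf r_U\|\ge(1-\eta/5)m$. The bound on $\kappa_U$ follows. ∎

*Proof of Lemma 4.* If $M<L$, there are fewer than $L$ stages and the grouping is trivial. Otherwise, let $\sigma$ be the least singular value of the $M\times kd$ matrix of active blocks of $\mathbf A$. By [12, Theorem II.13],
$$\mathrm P(\sigma\le\sqrt M-\sqrt{kd}-z)\le e^{-z^2/2},$$
so $\sigma^2\ge cM$ is likely.

Start a group at the first slow stage. If the current group starts at $t$, start the next one at the first slow $t'$ with $\|\mathbf r_{t'}\|<\|\mathbf r_t\|/2$. The vector $\mathbf r_t-\mathbf r_{t'}$ is the projection of $\mathbf r_t$ onto the first $t'$ selected blocks. At stage $t$, the first $t$ of these have score zero and the others have score at most $d+L\Delta$. Hence
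$$\frac34\le\frac{\|\mathbf r_t-\mathbf r_{t'}\|^2}{\|\mathbf r_t\|^2}\le\frac{(t'-t)(d+L\Delta)}{\sigma^2}.$$
By (5), the number of groups is at most $1+Ck(d+L\Delta)/M=O(L^2)$.

For $t\le t'$, one has $\mathbf r_t^T\mathbf r_{t'}=\|\mathbf r_{t'}\|^2$. As in [4], the vectors $\mathbf B^T\mathbf r_t$ thus have the law of a $p$-dimensional Brownian motion $\mathbf b(\tau)$ sampled at $\tau=\|\mathbf r_t\|^2$. Each group lies in an interval $[\tau_0/4,\tau_0]$. The process $X_\tau=\|\mathbf b(\tau)\|^2-p\tau$ is a martingale, so Doob's inequality gives
$$\mathrm P\Big(\sup_{\tau\le\tau_0}\pm X_\tau\ge z\tau_0\Big)\le\inf_{\alpha>0}e^{-\alpha z}\,\mathbb Ee^{\pm\alpha(\chi_p^2-p)}.\tag{17}$$
For $\alpha\le1/4$, the expectation is at most $e^{2p\alpha^2}$. Put $\Delta_p=L+\sqrt{pL}$, which is at most $\Delta$.

For (a), take $z=\eta\Delta_p/4$ and $\alpha=\eta L/(16\Delta_p)$. Each group contributes at most $2e^{-\eta^2L/128}$. For (c), take $z=17\Delta_p$ and $\alpha=L/(4\Delta_p)$.

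For (b), cover each group by $O(1/\eta)$ intervals with endpoint ratio $(1+\eta)/(1+\eta/2)$. On each interval, apply (17) with $z=(1+\eta/2)\Delta$. The right side equals $e^{-I(d+z)}$, which is at most $e^{-(1+\eta/2)L}$ by convexity. Summing over intervals and groups finishes the proof. ∎

## Appendix C: Proof of Lemmas 5 and 6

*Proof of Lemma 5.* (a) Let $Q=\{i,j\}\setminus\{0\}$. The $Q$-run is a function of $\mathbf y$ and of the active blocks outside $Q$. These are jointly independent of $\mathbf g_{ij}$ and of $\mathbf H_l$, $l\in Q$. The vector $\mathbf g_{ij}$ is standard Gaussian, except that $\mathbf g_{ii}=\mathbf 0$.

The oracle run has the same residuals as the $Q$-run up to and including the stage at which it first selects from $Q$. During this time, its slow stages are also slow for the $Q$-run. Lemma 4(a) therefore bounds the probability of irregularity, and Markov's inequality bounds the numbers of irregular pairs. Lemma 4(c), summed over at most $2k^3\le2e^{3L}$ triples $(i,j,t)$, gives $e_t(i,j)\le20\Delta$.

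(b) Put $z=T_t-d\ge\Delta/2$, and suppose that $(i,j)$ is regular. Then $e_t(i,j)\le2\eta^2z$. At a slow stage this follows from regularity, and at any other stage from $20\Delta\le20z/L$. Hence $(\mathbf g_i^T\mathbf u_t)^2\ge(1-2\eta^2)z$, and (10) gives
$$|\mathbf g_j^T\mathbf u_t|\ge\frac{a_j}{a_i}\Big(|\mathbf g_i^T\mathbf u_t|-\sqrt2\,|\mathbf g_{ij}^T\mathbf u_t|\Big)\ge(1-3\eta)\sqrt{(1+\gamma)z}.$$
The score of $j$ is then at least $d+[(1+\gamma)(1-3\eta)^2-2\eta^2]z>T_t$, a contradiction. ∎

*Proof of Lemma 6.* A set $U\in\mathcal U$ with $|U|>h$ is determined by the index $j_U$, the two sets $U\setminus[j_U]$ and $W_U\setminus U$ of size at most $h$, and a subset of $[j_U]\setminus W_U$. Every block in $[j_U]\setminus W_U$ has energy above $b_{j_U}/2$. There are thus at most $2V_{j_U}/b_{j_U}\le2\Theta/L$ such blocks. Including the sets with $|U|\le h$, (11) gives
$$\ln|\mathcal U|\le(2h+1)\ln(k+1)+2\Theta/L=o(\Theta).$$

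Now let $U=U_t$ be as in the lemma, with $|U|>h$. By Lemma 5(b), each $i\in W_U\setminus U$ forms an irregular pair with each of the $\lfloor h\rfloor+1$ largest elements of $U$. At most $h^2$ pairs are irregular, so $|W_U\setminus U|\le h$. ∎

## Appendix D: Proof of Theorem 1

Put $\eta=\delta/50$. Every $U$ satisfies $m(U)\ge M-M^*\ge\max\{\delta M^*,\delta M/2\}$.

**Step 1: a deterministic estimate.** We show that, for large $L$,
$$\Delta\,V(U\cap[j])/b_j\le(1-\delta/4)\,m(U)\qquad\text{for all }U\in\mathcal U,\ j\in U.\tag{18}$$
First, there is an $s\in[k]$ with $s\le|U|+h$ and
$$V(U\cap[j])/b_j\le(1+\gamma)V_s/b_s+h.$$
If $|U|\le h$, take $s=1$. Otherwise put $j'=\min\{j,j_U\}$, $Y=(U\cup W_U)\cap[j']$ and $s=|Y|\le j'$. Then $V(U\cap[j])/b_j\le V(Y)/b_{j'}+h$ and $b_{j'}\ge b_s$. The set $Y$ contains the initial segment $W_U\cap[j']$, and the energies in $[j']\setminus W_U$ differ by a factor of at most $1+\gamma$. Hence $V(Y)\le(1+\gamma)V_s$, as required.

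By (4), $\Delta V_s/b_s\le M^*-(k-s)d$. The left side of (18) is therefore at most
$$m(U)-(M-M^*)+\gamma M^*+h(d+\Delta).$$
Since $h(d+\Delta)=o(kd)$, this is at most $m(U)-\delta M/4$, which proves (18).

**Step 2: the active scores.** For $i\in U$, put $\lambda_i=(1-4\eta)m(U)b_i/V(U)$. By Lemmas 3 and 6 and (11), it is likely that $\kappa_Ua_i\ge\sqrt{(1+3\eta)\lambda_i}$ for all $U\in\mathcal U$ and $i\in U$. In that case, all scores in $U$ can be at most $q+\eta\Delta$ only on the event
$$\mathcal B_U=\bigcap_{i\in U}\Big\{\big(\zeta_{U,i}+\sqrt{(1+3\eta)\lambda_i}\big)_+^2+\|\mathbf H_i^T\mathbf u_U\|^2\le q+\eta\Delta\Big\}.$$
The events in this intersection are independent.

Suppose first that $\sum_{i\in U}b_i\ge\eta V(U)$. Let $j\in U$ be the largest index for which $U'=\{i\in U:i\ge j\}$ has total energy at least $\eta V(U)$. Then $V(U\cap[j])\ge(1-\eta)V(U)$. For $i\in U'$, (18) and (7) give
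$$\lambda_i\ge\frac{1-5\eta}{1-\delta/4}\Delta\ge(1+5\eta)\Delta\ge\Lambda(\eta^2L).$$
By Lemma 2(b), the $i$th event has probability at most $\exp(-\eta^2L\lambda_i/(3\Delta))$ for large $L$. Also $\sum_{i\in U'}\lambda_i\ge\eta\delta M^*/2$. Thus $\mathrm P(\mathcal B_U)\le e^{-\eta^3\delta\Theta/6}$. By Lemma 6, the sum over all such $U\in\mathcal U$ is at most $e^{-cL}$.

Suppose instead that $\sum_{i\in U}b_i<\eta V(U)$. Then $V(U)\le\epsilon^2/(1-\eta)$, while
$$m(U)\ge M-(k-1)d\ge(1+\delta)\Lambda(\ln i)\epsilon^2/b_i .$$
With $\ell_i=\max\{\ln i,\eta^2L\}$, (7) gives
$$\lambda_i\ge(1-5\eta)(1+\delta)\Lambda(\ln i)\ge(1+\eta)\Lambda(\ell_i).$$
By Lemma 2(b), the $i$th event has probability at most $p_i=2e^{-\eta^3L}/i$. The sum of $\mathrm P(\mathcal B_U)$ over these $U$ is at most $\prod_{i\le k}(1+p_i)-1=O(Le^{-\eta^3L})$.

It is therefore likely that every $U\in\mathcal U$ contains a block with score above $q+\eta\Delta$. Lemma 6 and induction on $t$ give $T_t>q+\eta\Delta$ for all $t<k$.

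**Step 3: the inactive scores.** The $e^L$ inactive blocks are independent of the oracle run. By Lemma 4(b), it is likely that all their scores are below $q+\eta\Delta$ at slow stages. By Lemma 4(c), it is likely that their scores are at most $d+17\Delta$ at every stage, which is below $T_t$ when the stage is not slow. Hence (8) is likely. ∎

## Appendix E: Proof of Theorem 2

It suffices to show that, along a subsequence and for some fixed $c_0\in(0,1/2]$, it is likely that
$$\min_{t<k}T_t\le q-c_0\Delta.\tag{19}$$
Indeed, the minimizing stage is independent of the inactive blocks. At that stage, Lemma 2(a) shows that some inactive score exceeds $q-c_0\Delta$ except with probability $\exp(-cc_0e^{c_0L/2})$. Then (8) fails. The claim about deterministic noise follows by averaging, since $\mathrm P(\chi_M^2\le M)\ge1/2$.

We may work on the event that $T_t\ge d+\Delta/2$ for all $t$, since otherwise (19) holds. By Lemma 6, we may then assume that all $U_t$ belong to $\mathcal U$. Lemmas 3 and 6 give, uniformly over $\mathcal U$,
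$$\kappa_U\sqrt{V(U)}=\sqrt{m(U)}+o(\sqrt{M^*}),\quad\frac{\|\mathbf r_U\|}{\sqrt{V(U)}}=\sqrt{m(U)}+o(\sqrt{M^*}),\quad\zeta_{U,0}=o(\sqrt{M^*}).\tag{20}$$
The estimate of $\|\mathbf r_U\|$ also holds for any single deterministic set. Below, $\eta$ is a sufficiently small constant chosen last, and the constants in $O(\cdot)$ do not depend on it.

### 1) The case $M_2<(1-\delta/4)M^*$

Write $\Phi(j)=(k-j)d+\Delta V_j/b_j$. Since $kd<M^*$, one has $M^*=\Phi(s)$ for a maximizer $s$. Using $\Phi(1)\le M_2$ and $V_s/b_s\le V_1/b_1+s-1$ gives
$$(s-1)(\Delta-d)\ge\Phi(s)-\Phi(1)>\delta M^*/4 .$$
Consequently $\Delta>(1+\delta/4)d$ and $s-1>\delta V_s/(4b_s)$. Moreover, $0<m([s])\le\Delta V_s/b_s-\delta M^*$, so
$$\delta M^*\le\Delta V_s/b_s\le M^*,\qquad m([s])\le(1-\delta)\Delta V_s/b_s.\tag{21}$$

Let $J$ consist of the $\lceil\delta V_s/(4b_s)\rceil$ largest elements of $[s]$. By (21), $|J|$ is of order $\Theta/L$, so $h=o(|J|)$. Deleting fewer than $|J|$ elements from $[s]$ leaves $V\ge(1-\delta/4)V_s$. For $j\in J$, the inequality $\Phi(j)\le\Phi(s)$ gives $V_j/b_j\le V_s/b_s$, and hence $b_j\ge b_s/2$.

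Since $\mathrm P(\chi^2_{|J|}>z)\le2^{|J|/2}e^{-z/4}$, Lemma 6 gives $\sum_{j\in U\cap J}\zeta_{U,j}^2=o(\Theta)$ uniformly over $\mathcal U$. At each stage, therefore, at most $|J|/4$ indices $j\in U_t\cap J$ have $|\zeta_{U_t,j}|>\eta\sqrt\Delta$.

Consider the first $\lceil|J|/2\rceil$ stages at which a block $i\in[s]$ is selected. At each of them, at least $|J|/4$ indices $j\in U_t\cap J$ have $|\zeta_{U_t,j}|\le\eta\sqrt\Delta$. This gives at least $|J|^2/8>h^2$ distinct pairs $(i,j)$, so one of them is $\eta$-regular. At the corresponding stage, (9) and (10) give
$$|\mathbf g_i^T\mathbf u_t|\le a_s|\kappa_{U_t}|+2\eta\sqrt\Delta+2\sqrt{e_t(i,j)}.$$
With $l=|U_t\setminus[s]|$,
$$\frac{b_s\,m(U_t)}{V(U_t)}\le\frac{m([s])+ld}{(1-\delta/4)V_s/b_s+l}\le\max\Big\{\frac{1-\delta}{1-\delta/4}\Delta,\ d\Big\}\le\frac\Delta{1+\delta/4}.$$
Also $b_sM^*/V(U_t)=O(\Delta)$ by (21). Hence (20) gives $b_s\kappa_{U_t}^2\le\Delta/(1+\delta/4)+o(\Delta)$.

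The bound $e_t(i,j)\le20\Delta$ now shows that the stage is slow. Regularity then yields $T_t\le d+\Delta/(1+\delta/4)+O(\eta\Delta)$, which proves (19).

### 2) The case $M_2\ge(1-\delta/4)M^*$

Let $s$ attain $M_2$, and put $Z=\Lambda(\ln s)(1+\epsilon^2/b_s)\le M^*$. Then $0<M-(k-1)d\le Z-3\delta M^*/4$, so
$$M-(k-1)d\le(1-3\delta/4)Z,\qquad M^*=O(Z).\tag{22}$$
Pass to a subsequence along which $\ln k/L$, $\ln s/L$ and $M/M^*$ converge.

**Step 1: few active blocks.** Suppose $\ln k=o(L)$. By Lemma 5(a), it is likely that all pairs are regular. The last selected block $i$ then has $b_i\le(1+\gamma)b_1$ by Lemma 5(b). Hence
$$\frac{b_i}{b_i+\epsilon^2}\le\frac{(1+\gamma)\Lambda(\ln s)}{Z},\qquad\Lambda(\ln s)\sim\Delta.$$
A union bound over the $k$ singletons gives $\zeta_{\{i\},i}=o(\sqrt\Delta)$ and $\|\mathbf H_i^T\mathbf u_{\{i\}}\|^2=d+o(\Delta)$. By (20) and (22),
$$T_{k-1}\le d+(1+\gamma)(1-3\delta/4)\Delta+o(\Delta),$$
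which proves (19).

**Step 2: many active blocks.** From now on, $k\ge e^{cL}$. By (22), (7) and (5), one has $\epsilon>0$ and $b_s/\epsilon^2=O(\Delta/M^*)=O(L/k)$. Put
$$m_0=M-kd,\qquad\lambda_i=m_0b_i/\epsilon^2,\qquad\theta_t=\mathbf g_0^T\mathbf u_t/\epsilon.$$
Then (22) gives $\lambda_s\le(1-4\gamma)\Lambda(\ln s)$. By (10), every $j\in[k]$ satisfies
$$\mathbf g_j^T\mathbf u_t=a_j\theta_t+\sqrt{1+b_j/\epsilon^2}\;\mathbf g_{j0}^T\mathbf u_t.\tag{23}$$
For $b_i\le2b_s$, (9) and (20) give
$$a_i\theta_t=\sqrt{b_i\,m(U_t)/V(U_t)}+o(\sqrt\Delta)=O(\sqrt\Delta).\tag{24}$$
Since $e_t(i,0)\le20\Delta$, every such block is selected at a slow stage.

The pair $(1,0)$ is likely $\eta$-regular for each fixed $\eta$. Block 1 is therefore selected with
$$T_t\le d+b_1m(U_t)/\epsilon^2+o(\Delta).$$
This proves (19) if $M=o(M^*)$. It also proves (19) if $\ln s=o(L)$ and $b_{\lceil\sqrt k\rceil}\ge(1+\gamma)b_1$. Indeed, Lemma 5 then gives $|U_t|\le\sqrt k+h=o(k)$ when block 1 is selected, so $T_t\le d+\lambda_1+o(\Delta)\le q-4\gamma\Delta+o(\Delta)$.

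Along a further subsequence, we may thus assume $M\ge cM^*$ and, if $\ln s=o(L)$, that $b_{\lceil\sqrt k\rceil}<(1+\gamma)b_1$. In the latter case, replace $s$ by $\lceil\sqrt k\rceil$. In all remaining cases,
$$\ln s\ge cL,\qquad m_0\ge cM^*,\qquad b_s/\epsilon^2=O(L/k),\qquad\lambda_s\le(1-2\gamma)\Lambda(\ln s),$$
and (24) holds for $i\le s$.

**Step 3: a block attenuated by the noise.** Let $\ell=(1-\gamma)\ln s$, and take $\Lambda=\Lambda(\ell)$ and $v$ from Lemma 1. Concavity gives $\Lambda\ge(1-\gamma)\Lambda(\ln s)$, so $\lambda_s\le(1-\gamma)\Lambda$. Put
$$G=[\lceil s/L^2\rceil],\qquad\mathbf f=\mathbf u_G,\qquad\rho_t=\mathbf f^T\mathbf u_t,\qquad\beta_t=m(U_t)/m_0\in[1,2/\delta].$$
For $U\in\mathcal U\cup\{G\}$, (20) gives
$$\mathbf u_\emptyset^T\mathbf u_U=\frac{\|\mathbf r_\emptyset\|}{\|\mathbf r_U\|}=\sqrt{\frac{m_0\epsilon^2}{m(U)V(U)}}+o(1).$$
Since $m(G)\sim m_0$ and $V(G)\sim\epsilon^2$, it follows that $\|\mathbf f-\mathbf u_\emptyset\|=o(1)$. Thus (24) becomes
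$$a_i\theta_t=\beta_t\rho_t\sqrt{\lambda_i}+o(\sqrt\Delta),\qquad i\in G.\tag{25}$$

By Lemma 3, the events
$$\big\{|\zeta_{G,i}+(1-v)\sqrt{\lambda_i}|\le1,\ \ \|\mathbf H_i^T\mathbf f\|^2\le vd+\sqrt d\big\},\qquad i\in G,$$
are independent. By Lemma 2(a) and (6), each has probability at least $ce^{-(1-v)^2\lambda_i/2-I(vd)}\ge ce^{-\ell}$. Since $|G|e^{-\ell}\ge s^\gamma/L^2$, it is likely that one of them occurs. For that index, $\zeta_{G,i}=O(\sqrt L)$, and (9) gives
$$\mathbf g_{i0}^T\mathbf f=\frac{\epsilon\zeta_{G,i}-a_i\zeta_{G,0}}{\sqrt{b_i+\epsilon^2}}=\zeta_{G,i}+o(1).$$
It is therefore likely that some $i\in G$ satisfies
$$|\mathbf g_{i0}^T\mathbf f+(1-v)\sqrt{\lambda_i}|\le2,\qquad\|\mathbf H_i^T\mathbf f\|^2\le vd+\sqrt d.\tag{26}$$
Let $i^*$ be the least such index.

**Step 4: the score of $i^*$.** Fix $i\in G$, and put $\mathbf B=[\mathbf g_{i0},\mathbf H_i]$ and $\boldsymbol\Pi=\mathbf I-\mathbf f\mathbf f^T$. Condition first on $a_i\mathbf g_i+\epsilon\mathbf g_0$ and on the other active blocks. This fixes $\mathbf f$ and the $\{i\}$-run, and leaves $\mathbf B$ standard Gaussian. Condition also on $\mathbf B^T\mathbf f$. This fixes $\mathbf g_0^T\mathbf f$, and hence the event $\{i^*=i\}$, without changing the law of $\boldsymbol\Pi\mathbf B$.

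For a standard Gaussian $\mathbf g$, one has $|\mathbf g^T\boldsymbol\Pi\mathbf u_t|\le|\mathbf g^T\mathbf u_t|+|\mathbf g^T\mathbf f|$. Lemma 4(a) therefore gives, for any fixed unit vector $\boldsymbol\omega\in\mathbb R^d$,
$$\boldsymbol\omega^T\mathbf B^T\boldsymbol\Pi\mathbf u_t=o(\sqrt L)\tag{27}$$
uniformly over the slow stages of the $\{i\}$-run.

Let $\mathbf z=\mathbf H_i^T\mathbf f$, and let $\tilde{\mathbf z}$ be an independent standard Gaussian vector of the same length. Then $\tilde{\mathbf H}=\boldsymbol\Pi\mathbf H_i+\mathbf f\tilde{\mathbf z}^T$ is conditionally standard Gaussian, and
$$\|\mathbf H_i^T\mathbf u_t\|^2=\|\tilde{\mathbf H}^T\mathbf u_t\|^2+\rho_t^2\big(\|\mathbf z\|^2-\|\tilde{\mathbf z}\|^2\big)+2\rho_t(\mathbf z-\tilde{\mathbf z})^T\mathbf H_i^T\boldsymbol\Pi\mathbf u_t .$$
By Lemma 4(a), both $\|\tilde{\mathbf H}^T\mathbf u_t\|^2$ and $\|\tilde{\mathbf z}\|^2$ equal $d+o(\Delta)$. On $\{i^*=i\}$, applying (27) conditionally on $\tilde{\mathbf z}$ bounds the last term by $o(\sqrt{qL})=o(\Delta)$. Together with (26), this gives
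$$\mathbf g_{i0}^T\mathbf u_t=-\rho_t(1-v)\sqrt{\lambda_i}+o(\sqrt\Delta),\qquad\|\mathbf H_i^T\mathbf u_t\|^2\le d-\rho_t^2(1-v)d+o(\Delta).$$

The conditional probability bounds are uniform in $i$, and the events $\{i^*=i\}$ are disjoint. The grouping property of Lemma 4 holds for all $i$ on a single likely event. The last two estimates therefore hold for $i=i^*$ at the slow stage $t$ where the oracle run selects it. By (23) and (25),
$$T_t\le d+\rho_t^2\big[(\beta_t-1+v)^2\lambda_i-(1-v)d\big]+o(\Delta).\tag{28}$$

**Step 5: $i^*$ is selected near the end.** Since $(\beta_t-1+v)^2\le\beta_t^2-(1-v)$, (25) and (28) give
$$T_t\le d+b_i\theta_t^2-\rho_t^2(1-v)(\lambda_i+d)+o(\Delta).$$
Because $T_t\ge d+\Delta/2$, (28) also forces $\rho_t^2\lambda_i\ge c\Delta$. As $\lambda_i\le6\Delta$, it follows that $\rho_t^2(\lambda_i+d)\ge cq$. By (5) and (7), $(1-v)q\ge\ell\Delta/(12L)\ge c\Delta$. Hence, for a constant $c_1>0$,
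$$T_t\le d+b_i\theta_t^2-c_1\Delta .$$

Suppose that $j\in U_t\setminus G$ and that $(j,0)$ is $\eta$-regular. Since $a_i\le\min\{a_j,\epsilon\}$, (23) gives
$$|\mathbf g_j^T\mathbf u_t|\ge\frac{a_i}{a_j}|\mathbf g_j^T\mathbf u_t|\ge a_i|\theta_t|-2\eta\sqrt\Delta .$$
The score of $j$ is then at least $d+b_i\theta_t^2-O(\eta\Delta)$. For small $\eta$ this exceeds $T_t$, which is impossible.

Lemma 5(a) now gives $|U_t|\le|G|+h=o(k)$, so $\beta_t=1+o(1)$. By (6),
$$v^2\lambda_i-(1-v)d\le(1-\gamma)v^2\Lambda-(1-v)d\le(1-\gamma)\Delta.$$
Thus (28) yields $T_t\le q-\gamma\Delta+o(\Delta)$, which proves (19). ∎
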